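\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\allowdisplaybreaks

\title{Optimal Anytime Regret for Multi-Armed Bandits\\ and Distributional Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime bandit algorithms must keep their regret small at every horizon. Against an adversary, the best known guarantee for $K$ arms has leading term $2\sqrt{KT}$, and the optimal leading constant has been unknown even for two arms. We characterize this constant for every~$K$, for pseudo-regret against non-oblivious adversaries, as the value of a convex program over ambiguity sets. It is approached by algorithms that are optimistic with respect to one fixed ambiguity set, dilated by~$\sqrt t$ in round~$t$. For two arms we solve the program. The optimal regret is $\gamma_2\sqrt T$ to leading order, where $\gamma_2\approx0.746$ is given by an explicit integral formula, and it is attained by a marginal ambiguity set with a new marginal distribution. For any number of arms, optimism about the scale of Pareto perturbations lowers the leading term to at most $\sqrt{2KT}$. Finally, we prove that not knowing the horizon costs a factor that stays bounded away from one as~$K$ grows. The lower bounds rest on an adversary that draws its stopping time before the game starts and then forces the learner to sample from the posterior.
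\end{abstract}

\section{Introduction}

In an adversarial multi-armed bandit problem, a learner repeatedly pulls one of~$K$ arms and sees only the reward of that arm. Its regret after~$T$ rounds is the expected shortfall relative to the best fixed arm. For rewards in $[0,1]$, the optimal regret is of order $\sqrt{KT}$ \citep{auer2002,audibert2009}. Algorithms that achieve this rate without being told~$T$ are called \emph{anytime} algorithms.

The rate does not reveal what the learner loses by not knowing~$T$, because the loss shows up only in the leading constant. For a known horizon, \citet{zimmert2019} prove the bound $\sqrt{2KT}+\mathcal O(K)$. The best anytime bound that we are aware of is $2\sqrt{KT}+\mathcal O(K\log T)$. It is due to \citet{zimmert2021}, who note that it is within a factor of~15 of the lower bound. \citet{ito2022} tabulate these results. To our knowledge, the optimal anytime constant has not been determined for any $K\ge2$.

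More is known under full information. With two experts, the optimal regret is about $0.399\sqrt T$ for a known horizon \citep{cover1965}. \citet{luo2014} showed that an unknown horizon is strictly harder, and \citet{harvey2020} found the optimal anytime regret, which is about $0.653\sqrt T$. \citet{harvey2024} give evidence that the gap closes when there are many experts. The solution for two experts uses the fact that the learner can be taken to be deterministic. A guarantee at all fixed times then holds along every path, and the adversary may stop whenever it likes. A bandit learner must randomize, and so this argument is unavailable.

We state our results in terms of the principle of optimism in the face of ambiguity of \citet{li2024}. Their learner perturbs its reward estimates with noise drawn from the most favorable distribution in an ambiguity set. They use this principle to reproduce known regularized algorithms. We treat the ambiguity set as a decision variable and ask for the best one.

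\paragraph{Contributions.} Let $\gamma_K$ be the optimal coefficient of $\sqrt T$ in an anytime regret bound. We show that $\gamma_K$ is the value of a convex program in which time no longer appears (Theorem~\ref{thm:main}). In particular, no policy improves on optimism with respect to a suitable ambiguity set that is dilated at rate~$\sqrt t$. For two arms we obtain
\begin{equation}\label{eq:gamma2}
\gamma_2=\min_{\lambda>0}\Theta(\lambda),\qquad
\Theta(\lambda)=\frac1{2\sqrt\lambda}\exp\left(\int_0^\infty\left[1-\Big(1+\frac{2\lambda\log\cosh\theta}{\sinh^2\theta}\Big)^{-1/2}\right]\diff\theta\right),
\end{equation}
together with an optimal marginal ambiguity set (Theorem~\ref{thm:two}). For general~$K$ we give an explicit ambiguity set that yields $\gamma_K\le\sqrt2(K-1)/\sqrt K$ (Theorem~\ref{thm:union}), and we prove that $\liminf_K\gamma_K/\sqrt K>1$ (Theorem~\ref{thm:gap}). A learner that knows the horizon can achieve the coefficient~$\sqrt K$, and~$1/2$ if $K=2$. Hence an unknown horizon is strictly harder both for two arms and in the limit of many arms.

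\paragraph{Related work.} Marginal ambiguity sets go back to \citet{natarajan2009}, and the equivalence between general ambiguity sets and regularizers is due to \citet{feng2017}. Our upper bound is a standard potential argument. It uses the centered reward estimator of \citet{zimmert2019} and a small logarithmic barrier as in \citep{bubeck2018}. Tracking the posterior of the best arm is the method of \citet{russo2016}, whose duality with mirror descent is developed in \citep{zimmert2019,lattimore2021}. These works use the posterior to bound the regret from above. Extracting a potential from the value of a game is the idea behind the universality of mirror descent \citep{srebro2011} and the Burkholder method \citep{foster2018}. We also borrow the splitting of beliefs from \citet{aumann1995} and the smoothing of Bellman inequalities from \citet{krylov2000}. Differential equations for known-horizon problems with partial feedback appear in \citep{bayraktar2023,kobzar2022}. Our main new tool is Lemma~\ref{lem:plans}, which gives a bandit adversary the benefit of optional stopping against a guarantee that holds only at fixed times.

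\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$. The probability simplex is $\Delta^K$, its relative interior is $\Delta^K_\circ$, and its tangent space is $\mathcal T=\{\bs y\in\R^K:\bs 1^\top\bs y=0\}$. The vectors $\bs e_k$ form the standard basis. Componentwise products and quotients are $\bs x\circ\bs y$ and $\bs x/\bs y$, and $\|\cdot\|$ is the Euclidean norm. For $\bs x\in\R^K_{++}$ we set $|\bs x|=\sum_kx_k$ and $Z(\bs x)=\sum_k\sqrt{x_k}$. The \emph{homogeneous extension} of a function~$f$ on $\Delta^K_\circ$ is $f(\bs x)=|\bs x|f(\bs x/|\bs x|)$. It is concave whenever~$f$ is.

\section{Multi-Armed Bandits with an Unknown Horizon}\label{sec:model}

Fix $K\ge2$. In round~$t$, the environment generates a reward vector $\bs r_t\in[0,1]^K$ from a distribution that may depend on all earlier arms and reward vectors. The learner then draws an arm~$a_t$ and observes $r_{t,a_t}$. A \emph{policy} specifies the distribution of~$a_t$ as a measurable function of $(a_s,r_{s,a_s})_{s<t}$ for every $t\in\mathbb N$. As in \citep{zimmert2021,li2024}, regret means pseudo-regret,
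\[
\mathcal R(T)=\max_{k\in[K]}\EE\left[\sum_{t=1}^T(r_{t,k}-r_{t,a_t})\right].
\]
An anytime guarantee bounds $\mathcal R(T)$ for one policy, all horizons and all environments. The best possible leading coefficient is therefore
\[
\gamma_K=\inf_{\text{policy}}\ \limsup_{T\to\infty}\ \sup_{\text{environment}}\ \frac{\mathcal R(T)}{\sqrt T}.
\]
The bound of \citet{zimmert2021} says that $\gamma_K\le2\sqrt K$.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Open Problem:} \textit{Determine $\gamma_K$ and find policies that approach it. Does the cost of not knowing the horizon disappear as the number of arms grows?}}}

\section{Ambiguity Sets and Their Premiums}\label{sec:premium}

An ambiguity set $\mathcal B$ is a family of distributions on $\R^K$. \citet{li2024} sample arms from the gradient of the optimistic potential
\[
\Phi(\bs u;\mathcal B)=\sup_{\QQ\in\mathcal B}\EE_{\bs z\sim\QQ}\Big[\max_{k\in[K]}(u_k+z_k)\Big],
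\]
evaluated at the estimated cumulative rewards~$\bs u$. We say that $\mathcal B$ has \emph{premium}~$H$ if
\[
\Phi(\bs u;\mathcal B)=\sup_{\bs p\in\Delta^K_\circ}\bs u^\top\bs p+H(\bs p)\quad\forall\bs u\in\R^K.
\]
Thus $-H$ acts as a regularizer. Dilating all perturbations by $\eta>0$ multiplies the premium by~$\eta$. A union of ambiguity sets has the supremum of their premiums as a premium. The next lemma supplies our building blocks.

\begin{lemma}[{\citealp[Theorem~1]{natarajan2009}}]\label{lem:marginal}
Let $F$ be a continuous distribution function with finite mean that is strictly increasing wherever it takes values in $(0,1)$. The \emph{marginal ambiguity set}, which consists of all distributions on $\R^K$ whose $K$ marginals equal~$F$, has premium $H(\bs p)=\sum_{k=1}^K\int_{1-p_k}^1F^{-1}(q)\,\diff q$.
\end{lemma}

\begin{definition}[Regular premium]\label{def:regular}
A function $H:\Delta^K_\circ\to\R$ is a regular premium if it is nonnegative, bounded, concave and three times continuously differentiable, and if there is $L\ge0$ with $|\nabla^3H(\bs p)[\bs y,\bs y,\bs y]|\le L\|\bs y/\bs p\|^3$ for all $\bs p\in\Delta^K_\circ$ and $\bs y\in\mathcal T$.
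\end{definition}

For example, $Z$ is regular. The following proposition is a version of the equivalence in \citep{feng2017}. It allows us to optimize over premiums instead of ambiguity sets.

\begin{proposition}[Premiums vs.\ ambiguity sets]\label{prop:realize}
Every regular premium is the premium of an ambiguity set.
\end{proposition}

\begin{proof}
For $\bs p\in\Delta^K_\circ$ set $M=H(\bs p)/\min_kp_k$, and let $\QQ_{\bs p}$ be the law of $H(\bs p)\bs 1-M(\bs 1-\bs e_k)$ with $k\sim\bs p$. Write $\bar u=\max_ku_k$. The expected maximum under $\QQ_{\bs p}$ is $H(\bs p)+\sum_kp_k\max\{u_k,\bar u-M\}$. This is at least $\bs u^\top\bs p+H(\bs p)$, with equality if $u_k\ge\bar u-M$ for all~$k$. Otherwise it is at most $H(\bs p)+\bar u-M\min_kp_k=\bar u$, and $\bar u\le\sup_{\bs q}\bs u^\top\bs q+H(\bs q)$ because $H\ge0$. Hence $\mathcal B=\{\QQ_{\bs p}:\bs p\in\Delta^K_\circ\}$ has premium~$H$.
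\end{proof}

\begin{definition}[Cost of a premium]\label{def:cost}
The sensitivity and the cost of a regular premium~$H$ are
\[
S_H(\bs p)=\sum_{a=1}^K\sup_{\bs y\in\mathcal T}\left\{\frac{y_a}{\sqrt{p_a}}+\nabla^2H(\bs p)[\bs y,\bs y]\right\}
\quad\text{and}\quad
\Gamma(H)=\sup_{\bs p\in\Delta^K_\circ}H(\bs p)+S_H(\bs p).
\]
\end{definition}

Both take values in $[0,\infty]$, and $\Gamma$ is convex because it is a supremum of affine functions of~$H$. We have $\nabla^2Z(\bs p)[\bs y,\bs y]=-\frac14\sum_ky_k^2p_k^{-3/2}$. Keeping only the term $k=a$ shows that
\begin{equation}\label{eq:SZ}
S_Z\le Z.
\end{equation}
Thus $\Gamma(Z)\le2\sqrt K$, which is the constant of \citet{zimmert2021}.

Algorithm~\ref{alg:sopa} is optimistic with respect to an ambiguity set with premium~$H$, dilated by~$\eta_t$. We call it the \emph{scaled optimistic perturbation algorithm} (SOPA). Its logarithmic barrier only affects lower-order terms.

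\begin{algorithm}[H]
\caption{Scaled optimistic perturbation algorithm (SOPA)}\label{alg:sopa}
\begin{algorithmic}
\REQUIRE Regular premium $H$, scales $\eta_t>0$, nondecreasing weights $w_t\ge4+3\sqrt{L\eta_t}$
\STATE Set $\hat{\bs u}_0=\bs 0$
\FOR{$t=1,2,\dots$}
\STATE Compute $\bs p_t=\argmax_{\bs p\in\Delta^K_\circ}\ \hat{\bs u}_{t-1}^\top\bs p+\eta_tH(\bs p)+w_t\sum_k\log p_k$
\STATE Draw $a_t\sim\bs p_t$ and observe $r_{t,a_t}$
\STATE Set $\hat{\bs r}_t=\frac12\bs 1+(r_{t,a_t}-\frac12)\bs e_{a_t}/p_{t,a_t}$ and $\hat{\bs u}_t=\hat{\bs u}_{t-1}+\hat{\bs r}_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal anytime regret]\label{thm:main}
For every $K\ge2$ we have
\[
\gamma_K=\inf\{\Gamma(H):H\text{ is a regular premium}\},
\]
and $\gamma_K$ is approached by instances of SOPA with $\eta_t=\sqrt t$.
\end{theorem}

Theorem~\ref{thm:main} follows by combining Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

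\section{Regret Analysis of SOPA}\label{sec:upper}

Let $\phi_t(\bs u)$ be the optimal value of the maximization problem in Algorithm~\ref{alg:sopa} with $\bs u$ in place of $\hat{\bs u}_{t-1}$. The maximizer exists and is unique because $H$ is bounded and concave and the barrier is strictly concave. Let $S_{H,a}$ denote the $a$-th summand of~$S_H$.

\begin{lemma}[Stability]\label{lem:stability}
In every round, $\phi_t(\hat{\bs u}_t)-\phi_t(\hat{\bs u}_{t-1})\le r_{t,a_t}+S_{H,a_t}(\bs p_t)/(2\eta_tp_{t,a_t})$.
\end{lemma}

\begin{proof}
We drop the index~$t$ and note that $\hat{\bs r}^\top\bs p=r_a$. By the first-order optimality of~$\bs p$, the left-hand side minus~$r_a$ is the supremum of
\[
D(\bs y)=\hat{\bs r}^\top\bs y+\eta\big(H(\bs p+\bs y)-H(\bs p)-\nabla H(\bs p)^\top\bs y\big)+w\sum_{k}\Big(\log\Big(1+\frac{y_k}{p_k}\Big)-\frac{y_k}{p_k}\Big)
\]
over all $\bs y\in\mathcal T$ with $\bs p+\bs y\in\Delta^K_\circ$. Set $\ell=\|\bs y/\bs p\|$. The first term is at most $|y_a|/(2p_a)\le\ell/2$, and the second is nonpositive. If $\ell\le1/2$, then the third is at most $-w\ell^2/3$. Hence $D(\bs y)<0$ when $\ell=2/w\le1/2$. As $D$ is concave with $D(\bs 0)=0$, we may restrict the supremum to $\ell\le2/w$.

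For such~$\bs y$, every point between $\bs p$ and $\bs p+\bs y$ is at least $\bs p/2$ componentwise. By Taylor's theorem, the second term is thus at most $\frac\eta2\nabla^2H(\bs p)[\bs y,\bs y]+\frac43\eta L\ell^3$. Since $w^2\ge8\eta L$, we have $\frac43\eta L\ell^3\le w\ell^2/3$. Therefore
\[
D(\bs y)\le\frac{|y_a|}{2p_a}+\frac\eta2\nabla^2H(\bs p)[\bs y,\bs y].
\]
The claim follows by substituting $\bs y=\pm\bs y'/(\eta\sqrt{p_a})$.
\end{proof}

\begin{theorem}[Regret analysis of SOPA]\label{thm:upper}
With $\eta_0=0$, the regret of SOPA satisfies
\begin{equation}\label{eq:regret}
\mathcal R(T)\le\EE\left[\sum_{t=1}^T\Big((\eta_t-\eta_{t-1})H(\bs p_t)+\frac{S_H(\bs p_t)}{2\eta_t}\Big)\right]+1+Kw_T\log(KT)
\end{equation}
in every environment. In particular, if $\eta_t=\sqrt t$ and $w_t=4+3\sqrt L\,t^{1/4}$, then
\[
\mathcal R(T)\le\Gamma(H)\sqrt T+1+K\big(4+3\sqrt L\,T^{1/4}\big)\log(KT)\quad\forall T\in\mathbb N.
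\]
\end{theorem}

\begin{proof}
The barrier is nonpositive and its weight is nondecreasing. Hence $\phi_1(\bs 0)\le\eta_1H(\bs p_1)$, and evaluating the objective of $\phi_{t-1}$ at~$\bs p_t$ gives $\phi_t(\hat{\bs u}_{t-1})-\phi_{t-1}(\hat{\bs u}_{t-1})\le(\eta_t-\eta_{t-1})H(\bs p_t)$ for $t\ge2$. We add these bounds to those of Lemma~\ref{lem:stability} and average over $a_t\sim\bs p_t$. This bounds $\EE[\phi_T(\hat{\bs u}_T)-\sum_tr_{t,a_t}]$ by the expectation in~\eqref{eq:regret}.

Next, fix $k$ and evaluate the objective of $\phi_T$ at $(1-1/T)\bs e_k+\bs 1/(KT)$. As $H\ge0$ and $\hat{\bs r}_t$ is unbiased for~$\bs r_t$, we obtain $\EE[\phi_T(\hat{\bs u}_T)]\ge\EE[\sum_tr_{t,k}]-1-Kw_T\log(KT)$. This proves~\eqref{eq:regret}. The second claim follows from $1/(2\sqrt t)\le\sqrt t-\sqrt{t-1}$.
\end{proof}

\section{Optimality of SOPA}\label{sec:lower}

We now show that any anytime guarantee, however it is obtained, gives rise to a premium of nearly the same cost.

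\begin{theorem}[From policies to premiums]\label{thm:lower}
Suppose that some policy satisfies $\mathcal R(T)\le\gamma\sqrt T$ for all $T\ge T_0$ and all environments. Then, for every $\omega\in(0,1/2)$, there is a regular premium~$H$ with $\Gamma(H)\le\gamma+5\omega K^{3/2}$.
\end{theorem}

We fix such a policy for the rest of this section. The adversary will hide a comparator arm~$k^\star$ and release information about it gradually. It would like to stop when little remains to be gained, but the guarantee says nothing about times that depend on the learner's random choices. We therefore generate all information before the game starts.

Fix $\delta\in(0,1)$, and set $t_j=\lceil(1+\delta)^j\rceil$ and $n_j=t_{j+1}-t_j$. We only consider indices~$j$ beyond which $t_j\ge T_0$ and $n_j\ge1$. \emph{Block}~$j$ consists of the rounds $t_j+1,\dots,t_{j+1}$.

\begin{definition}[Plan]\label{def:plan}
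A plan is a finite rooted tree whose nodes carry labels $(j,\bs p)$ with $\bs p\in\Delta^K_\circ$. The arm $k^\star$ is drawn from the distribution in the label of the root. A random path then descends the tree. A node with label $(j,\bs p)$ has one of three types.
\begin{enumerate}
\item A \emph{stop} is a leaf. It sets the horizon to $\tau=t_j$.
\item A \emph{split} is a finite convex combination $\bs p=\sum_i\lambda_i\bs p^i$. Given $k^\star=k$, the path moves to a child with label $(j,\bs p^i)$ with probability $\lambda_ip^i_k/p_k$.
\item An \emph{experiment} is a matrix $\bs v\in\R^{K\times K}$ with $\bar v=\max_{a,k}|v_{ak}|\le1$. Write $n=n_j$ and
\[
\rho=\min_kp_k,\qquad m_a=\lceil np_a\rceil,\qquad\varepsilon_{ak}=\frac{v_{ak}}{2\sqrt{m_a}},\qquad\bar\varepsilon=\frac{\bar v}{2\sqrt{n\rho}}.
\]
The experiment is allowed if $(2+2K/\rho)\bar\varepsilon\le n^{-1/4}$. Given $k^\star=k$, each arm~$a$ receives a stack of $m_a$ Bernoulli coins with mean $1/2+\varepsilon_{ak}$, and all coins are independent. There is one child for each outcome. Its label is $(j+1,\bs p')$, where $\bs p'$ is the Bayes update of~$\bs p$ with all of these coins.
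\end{enumerate}
\end{definition}

By construction, the vector in the label of a node is the conditional law of~$k^\star$ given that the path reaches the node. Let $\bs v_a$ and $\bs\varepsilon_a$ be the $a$-th rows of $\bs v$ and $\bs\varepsilon$. We assign to an experiment the \emph{credit}
\begin{equation}\label{eq:credit}
nG(\bs p)-C\rho^{-3/2}\big(\bar v^2\sqrt n+n^{1/4}\big),\qquad\text{where}\quad G(\bs\pi)=\sum_{a=1}^K\pi_a\big(\varepsilon_{aa}-\bs\pi^\top\bs\varepsilon_a\big).
\end{equation}
The \emph{value} of a plan is the expected sum of the credits along the path minus $\gamma\EE[\sqrt\tau]$.

\begin{lemma}[Plans can be played]\label{lem:plans}
If the constant $C$, which depends only on~$K$, is large enough, then every plan has nonpositive value.
\end{lemma}

\begin{proof}
Draw $k^\star$ and the entire path, including all stacks, before round~1. Outside the blocks of the experiments on the path, all rewards equal~$1/2$. Consider a round~$t$ in the block of an experiment with label $(j,\bs p)$. Each pull of an arm reveals and removes the top coin of its stack, if there is one. Let $X_{t,a}$ be the current top coin of arm~$a$, with $X_{t,a}=1/2$ if the stack is empty. Let $\bs\pi_t$ be the Bayes update of~$\bs p$ with the coins revealed so far in the block, and let $\bs q_t$ be the distribution that the policy prescribes. With $b=n^{-1/4}$, the rewards are
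\[
r_{t,a}=(1-b)X_{t,a}+b\,\mathbf 1\{q_{t,a}<\pi_{t,a}\}.
\]
Conditional on $k^\star$ and the path, these rewards are deterministic functions of the history, and $\tau\ge T_0$ is a constant. The guarantee of the policy therefore applies conditionally, and averaging yields
\begin{equation}\label{eq:stopped}
\EE\left[\sum_{t=1}^\tau(r_{t,k^\star}-r_{t,a_t})\right]\le\gamma\EE[\sqrt\tau].
\end{equation}
It remains to show that each experiment contributes at least its credit to the left-hand side.

Let $\mathcal F_t$ be generated by the path down to the current node, by the arms pulled before round~$t$ and by the coins of the current block revealed before round~$t$. Then $\bs q_t$ and $\bs\pi_t$ are $\mathcal F_t$-measurable. The probabilities of the learner's past choices involve neither~$k^\star$ nor the unrevealed coins of the block. Hence $k^\star$ has law~$\bs\pi_t$ given~$\mathcal F_t$, and the unrevealed coins keep their original law given $\mathcal F_t$ and~$k^\star$. Let $A_t$ be the set of arms with nonempty stacks, and set $d_t=\frac12\|\bs q_t-\bs\pi_t\|_1$. We find
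\begin{align}
\EE[r_{t,k^\star}-r_{t,a_t}\mid\mathcal F_t]
&=(1-b)\sum_{a\in A_t}\big(\pi_{t,a}\varepsilon_{aa}-q_{t,a}\bs\pi_t^\top\bs\varepsilon_a\big)+bd_t\nonumber\\
&\ge G(\bs p)-\bar\varepsilon\Big(2d_t+2\cdot\mathbf 1\{A_t\ne[K]\}+2b+3\|\bs\pi_t-\bs p\|_1\Big)+bd_t.\label{eq:round}
\end{align}
As $|\varepsilon_{ak}|\le\bar\varepsilon$, the four error terms account in turn for replacing $\bs q_t$ with~$\bs\pi_t$, $A_t$ with~$[K]$, $1-b$ with~$1$ and $\bs\pi_t$ with~$\bs p$.

From now on, expectations are conditional on the information at the start of the block. Let $\Lambda_k$ be the likelihood ratio of all coins of the block under $k^\star=k$ relative to fair coins, and let $\EE_0$ refer to fair coins. Then $\EE_0[\Lambda_k^2]=\prod_a(1+v_{ak}^2/m_a)^{m_a}\le e^{K\bar v^2}$. Since $\bs\pi_t=\EE[\bs p'\mid\mathcal F_t]$, we obtain
\begin{equation}\label{eq:drift}
\EE\|\bs\pi_t-\bs p\|_1\le\EE\|\bs p'-\bs p\|_1=\sum_kp_k\EE_0|\Lambda_k-\bs p^\top\bs\Lambda|\le2\sqrt{e^{K\bar v^2}-1}\le C_1\bar v,
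\end{equation}
where $C_1$ depends only on~$K$.

Let $N_a(i)$ count the pulls of arm~$a$ in the first~$i$ rounds of the block, and set $M_a=\max_{0\le i\le n}(N_a(i)-ip_a)$. If the stack of~$a$ is empty after $i<n$ rounds, then $N_a(i)\ge np_a$, and so $n-i\le M_a/p_a$. Thus $A_t\ne[K]$ in at most $\sum_aM_a/\rho$ rounds. We split each increment of $N_a(i)-ip_a$ into $\mathbf 1\{a_t=a\}-q_{t,a}$, $q_{t,a}-\pi_{t,a}$ and $\pi_{t,a}-p_a$. Doob's inequality and~\eqref{eq:drift} give
\[
\EE[M_a]\le\sqrt n+D+C_1\bar vn,\qquad\text{where}\quad D=\EE\Big[\sum_td_t\Big]
\]
and the sum runs over the block. Summing~\eqref{eq:round} now bounds the contribution of the block from below by
\[
nG(\bs p)-\bar\varepsilon\Big(2bn+3C_1\bar vn+\frac{2K}\rho\big(\sqrt n+C_1\bar vn\big)\Big)+\Big(b-\Big(2+\frac{2K}\rho\Big)\bar\varepsilon\Big)D.
\]
The last term is nonnegative because the experiment is allowed. Inserting the values of $\bar\varepsilon$ and~$b$ shows that the other terms sum to at least~\eqref{eq:credit} if $C$ is large enough.
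\end{proof}

The next lemma removes time from the problem. For $\bs x\in\R^K_{++}$ and $\bs v\in\R^{K\times K}$ define
\[
g(\bs x,\bs v)=\sum_{a=1}^K\sqrt{x_a|\bs x|}\Big(v_{aa}-\frac{\bs x^\top\bs v_a}{|\bs x|}\Big)
\quad\text{and}\quad
\Lambda^\delta_k=\exp\Big(\sqrt\delta\sum_{a=1}^Kv_{ak}Y_a-\frac\delta2\sum_{a=1}^Kv_{ak}^2\Big),
\]
where $Y_1,\dots,Y_K$ are independent standard normal variables.

\begin{lemma}[Stationary Bellman inequality]\label{lem:bellman}
For every $\delta\in(0,1)$ there is a concave, positively homogeneous function $f_\delta$ on $\R^K_{++}$ with $0\le f_\delta(\bs x)\le\gamma|\bs x|$ such that
\begin{equation}\label{eq:bellman}
f_\delta(\bs x)-\gamma|\bs x|\ge\frac\delta2g(\bs x,\bs v)+\sqrt{1+\delta}\,\Big(\EE[f_\delta(\bs x\circ\bs\Lambda^\delta)]-\gamma|\bs x|\Big)-C|\bs x|\rho^{-3/2}\bar v^2\delta^{3/2}
\end{equation}
for all $\bs x\in\R^K_{++}$ and all $\bs v$ with $\sqrt\delta\,\bar v\le1$, where $\rho=\min_kx_k/|\bs x|$.
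\end{lemma}

\begin{proof}
Let $W_j(\bs p)$ be the supremum of the values of all plans with root label $(j,\bs p)$. Stopping at once and Lemma~\ref{lem:plans} show that $-\gamma\sqrt{t_j}\le W_j\le0$, and splitting shows that $W_j$ is concave. Let $F_j$ be the homogeneous extension of $\gamma+W_j/\sqrt{t_j}$, and set $f_\delta=\liminf_jF_j$. This function is concave and homogeneous and satisfies the stated bounds. By homogeneity, it suffices to prove~\eqref{eq:bellman} at $\bs x=\bs p\in\Delta^K_\circ$.

For all large~$j$, the experiment $\sqrt\delta\,\bs v$ is allowed at $(j,\bs p)$. Let $c_j$ be its credit and $\bs\Lambda^{(j)}$ its vector of likelihood ratios. Attaching nearly optimal plans to its finitely many children gives $W_j(\bs p)\ge c_j+\EE[W_{j+1}(\bs p')]$, that is,
\[
\sqrt{t_j}\,\big(F_j(\bs p)-\gamma\big)\ge c_j+\sqrt{t_{j+1}}\,\Big(\EE_0\big[F_{j+1}(\bs p\circ\bs\Lambda^{(j)})\big]-\gamma\Big).
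\]
As $n_j/t_j\to\delta$, we have $c_j/\sqrt{t_j}\to\frac\delta2g(\bs p,\bs v)-C\rho^{-3/2}\bar v^2\delta^{3/2}$. By the central limit theorem for the log-likelihood ratios, $\bs\Lambda^{(j)}$ converges in law to~$\bs\Lambda^\delta$. The functions $F_j$ are nonnegative, concave and locally uniformly bounded, and hence locally equi-Lipschitz. Skorokhod's representation theorem and Fatou's lemma thus give $\liminf_j\EE_0[F_{j+1}(\bs p\circ\bs\Lambda^{(j)})]\ge\EE[f_\delta(\bs p\circ\bs\Lambda^\delta)]$. Dividing by $\sqrt{t_j}$ and taking the lower limit proves the claim.
\end{proof}

Bayes updates act on $\bs x$ by multiplication. They therefore commute with multiplicative smoothing, which lets us turn $f_\delta$ into a regular premium.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bs\xi$ have independent components with mean~$1$ and a smooth density supported in $[1-\omega,1+\omega]$, and set $\tilde f_\delta(\bs x)=\EE[f_\delta(\bs x\circ\bs\xi)]$. This function is concave and homogeneous and lies between $0$ and $\gamma|\bs x|$. In the coordinates $\log x_k$ it is a convolution with a smooth, compactly supported kernel. Each of its derivatives in these coordinates is therefore bounded by a multiple of~$|\bs x|$, uniformly in~$\delta$. Taylor's theorem in these coordinates gives, for fixed $\bs p\in\Delta^K_\circ$ and~$\bs v$,
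\[
\EE[\tilde f_\delta(\bs p\circ\bs\Lambda^\delta)]=\tilde f_\delta(\bs p)+\frac\delta2\sum_a\nabla^2\tilde f_\delta(\bs p)[\bs p\circ\bs v_a,\bs p\circ\bs v_a]+\mathcal O(\delta^{3/2}).
\]
By the Arzel\`a--Ascoli theorem, $\tilde f_\delta$ and all its derivatives converge locally uniformly along a sequence $\delta\to0$. The limit~$f$ inherits concavity and all the above bounds, and so its restriction to $\Delta^K_\circ$ is a regular premium. We average~\eqref{eq:bellman} over $\bs x=\bs p\circ\bs\xi$, use $\EE|\bs p\circ\bs\xi|=1$, insert the expansion, divide by $\delta/2$ and pass to the limit. This yields
\begin{equation}\label{eq:limit}
f(\bs p)+\EE[g(\bs p\circ\bs\xi,\bs v)]+\sum_a\nabla^2f(\bs p)[\bs p\circ\bs v_a,\bs p\circ\bs v_a]\le\gamma\quad\forall\bs p\in\Delta^K_\circ,\ \bs v\in\R^{K\times K}.
\end{equation}

Now select any $\bs y^1,\dots,\bs y^K\in\mathcal T$ and set $\bs v_a=\bs y^a/\bs p$, so that $\bs p^\top\bs v_a=0$. For $\bs x=\bs p\circ\bs\xi$ we have $|\sqrt{x_a|\bs x|}-\sqrt{p_a}|\le\omega\sqrt{p_a}$, $\sqrt{x_a/|\bs x|}\le1$ and $|\bs x^\top\bs v_a|\le\omega\sum_kp_k|v_{ak}|$. Hence
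\[
g(\bs p\circ\bs\xi,\bs v)\ge\sum_a\frac{y^a_a}{\sqrt{p_a}}-2\omega\sum_{a,k}\sqrt{p_k}\,|v_{ak}|.
\]
The premium $H=f+\omega Z$ is regular, and $\nabla^2Z(\bs p)[\bs y^a,\bs y^a]=-\frac14\sum_k\sqrt{p_k}\,v_{ak}^2$. Thus~\eqref{eq:limit} implies
\[
H(\bs p)+\sum_a\Big(\frac{y^a_a}{\sqrt{p_a}}+\nabla^2H(\bs p)[\bs y^a,\bs y^a]\Big)\le\gamma+\omega Z(\bs p)+\omega\sum_{a,k}\sqrt{p_k}\Big(2|v_{ak}|-\frac{v_{ak}^2}4\Big).
\]
As $2|v|-v^2/4\le4$ and $Z(\bs p)\le\sqrt K$, the right-hand side is at most $\gamma+5\omega K^{3/2}$.
\end{proof}

\section{Explicit Ambiguity Sets}\label{sec:explicit}

For two arms, the convex program of Theorem~\ref{thm:main} is solved by a marginal ambiguity set. For $\lambda>0$, let $h_\lambda$ be the solution on $(-1,1)$ of
\begin{equation}\label{eq:ode}
h(x)h''(x)=\frac1{4(1-x^2)},\qquad h(0)=\frac1{2\sqrt\lambda},\qquad h'(0)=0.
\end{equation}
It is even and convex, and it exists on the whole interval because it never falls below $h(0)$.

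\begin{theorem}[Two arms]\label{thm:two}
Formula~\eqref{eq:gamma2} holds, and $\sqrt{(\log2)/2}\le\gamma_2\le\sqrt{\log2}$. Let $\lambda$ minimize~$\Theta$. The marginal ambiguity set with quantile function $F^{-1}(q)=h_\lambda'(2q-1)$ has a regular premium, for which SOPA achieves $\mathcal R(T)\le\gamma_2\sqrt T+\mathcal O(T^{1/4}\log T)$ without knowing~$T$.
\end{theorem}

Numerical evaluation of~\eqref{eq:gamma2} gives $\lambda\approx2.8$ and $\gamma_2\approx0.746$. No proof relies on these decimals. By~\eqref{eq:ode}, $h_\lambda'$ diverges logarithmically at~$\pm1$. The optimal marginal thus has exponential tails, whereas the Tsallis entropy corresponds to Pareto tails.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first show that $h_\lambda(1)=\Theta(\lambda)$, where $h_\lambda(1)$ denotes the limit at~$1$. The substitution $h_\lambda(\tanh s)=W(s)/(2\sqrt\lambda\cosh s)$ turns~\eqref{eq:ode} into $W''=W+\lambda/W$ with $W(0)=1$ and $W'(0)=0$. Hence $(W')^2=W^2-1+2\lambda\log W$. Writing $W=\cosh\theta$ for $s\ge0$ gives
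\[
\frac{\diff s}{\diff\theta}=\Big(1+\frac{2\lambda\log\cosh\theta}{\sinh^2\theta}\Big)^{-1/2},
\qquad\text{and so}\qquad
h_\lambda(1)=\lim_{\theta\to\infty}\frac{e^{\theta-s}}{2\sqrt\lambda}=\Theta(\lambda).
\]

Next, abbreviate $\alpha=h_\lambda(0)$ and $\Theta=\Theta(\lambda)$. Integrating~\eqref{eq:ode} twice yields
\[
\Theta-\alpha=\int_0^1\frac{\diff x}{4(1+x)h_\lambda(x)}.
\]
As $h_\lambda\ge\alpha$, we have $\Theta\le\alpha+(\log2)/(4\alpha)$, whose minimum over $\alpha$ is $\sqrt{\log2}$. Chebyshev's integral inequality and the bound $h_\lambda(x)\le\alpha+(\Theta-\alpha)x$ give
\[
(\Theta-\alpha)^2\ge\frac{\log2}4\log\frac\Theta\alpha\ge\frac{\log2}2\Big(1-\frac\alpha\Theta\Big)^2,
\]
where the last step is Pinsker's inequality $\log(1/q)\ge2(1-q)^2$. Hence $\Theta^2\ge(\log2)/2$. The first inequality then shows that $\Theta\to\infty$ as $\alpha\to0$, and clearly $\Theta\to\infty$ as $\alpha\to\infty$. The continuous function~$\Theta$ therefore attains its minimum.

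We now parametrize the simplex by $\bs p=(\frac{1+x}2,\frac{1-x}2)$. Definition~\ref{def:cost} gives
\begin{equation}\label{eq:S2}
S_H=\frac1{4(1-x^2)|H''(x)|}.
\end{equation}
The function $H=\Theta(\lambda)-h_\lambda$ is nonnegative, bounded and concave. Differentiating~\eqref{eq:ode} shows that $h_\lambda'''(x)=\mathcal O((1-|x|)^{-2})$, and so $H$ is regular. By~\eqref{eq:ode} and~\eqref{eq:S2} we have $S_H=h_\lambda$ and $\Gamma(H)=\Theta(\lambda)$. Moreover, $\int_{1-p_k}^1h_\lambda'(2q-1)\,\diff q=(\Theta(\lambda)-h_\lambda(x))/2$ for $k=1,2$. By Lemma~\ref{lem:marginal}, $H$ is thus the premium of the stated ambiguity set, and Theorem~\ref{thm:upper} applies to it.

Conversely, let $H$ be any regular premium with $\gamma=\Gamma(H)<\infty$. By~\eqref{eq:S2}, the function $h=\gamma-H$ satisfies $0<h\le\gamma$ and $hh''\ge1/(4(1-x^2))$. Let $\mathcal G(x,y)=\frac12(1+\min\{x,y\})(1-\max\{x,y\})$ be the Green function of $(-1,1)$. As $H$ is concave and nonnegative, we have $H(x)\ge-\int\mathcal G(x,y)H''(y)\,\diff y$. Hence $h\le\mathcal Ah$, where
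\[
(\mathcal Ah)(x)=\gamma-\int_{-1}^1\frac{\mathcal G(x,y)}{4(1-y^2)h(y)}\,\diff y.
\]
The operator $\mathcal A$ preserves the order of positive functions. Its iterates, started from the constant~$\gamma$, therefore decrease and stay above~$h$. They are even and convex. By monotone convergence, their limit $h_\infty$ is a fixed point of~$\mathcal A$, and $h_\infty\ge h_\infty(0)\ge h(0)>0$. Thus $h_\infty=h_\lambda$ for some $\lambda>0$. Since $\mathcal G(x,y)\le(1-y^2)/2$, dominated convergence gives $h_\infty(1)=\gamma$. We conclude that $\Gamma(H)=\Theta(\lambda)\ge\min\Theta$, and the claim follows from Theorem~\ref{thm:main}.
\end{proof}

For many arms it pays to be optimistic about the \emph{scale} of the perturbations as well as their dependence. Set $c=1/\sqrt{2K}$. For $\beta>0$, let $\mathcal B_\beta$ be the marginal ambiguity set with the shifted Pareto quantile function
\[
F^{-1}(q)=\beta(1-q)^{-1/2}-\beta^2/c-c.
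\]

\begin{theorem}[Optimism about the scale]\label{thm:union}
The ambiguity set $\bigcup_{\beta>0}\mathcal B_\beta$ has the regular premium $H=c(Z^2-1)$, and $\Gamma(H)\le\sqrt2(K-1)/\sqrt K$. With this premium, SOPA achieves
\[
\mathcal R(T)\le\Big(1-\frac1K\Big)\sqrt{2KT}+\mathcal O\big(K^{5/4}T^{1/4}\log(KT)\big)\quad\forall T\in\mathbb N.
\]
\end{theorem}

Up to the shift~$c$, the potential of this ambiguity set is the root $\sigma>\max_ku_k$ of $\sum_k(\sigma-u_k)^{-1}=1/c$. It is thus defined by the barrier function of \citet{batson2012}, whose link to the Tsallis entropy was noted by \citet{allenzhu2015}.

\begin{proof}[Proof of Theorem~\ref{thm:union}]
By Lemma~\ref{lem:marginal}, $\mathcal B_\beta$ has premium $2\beta Z-\beta^2/c-c$. The supremum over~$\beta$ is~$H$, and $0\le H\le c(K-1)$. Fix~$\bs p$, write $Z=Z(\bs p)$, and set $\mu_k=\sqrt{p_k}/Z$. For $\bs y=\bs p\circ\bs\xi\in\mathcal T$, the first three derivatives of~$Z$ in the direction~$\bs y$ are $\frac Z2\EE_{\bs\mu}[\xi]$, $-\frac Z4\EE_{\bs\mu}[\xi^2]$ and $\frac{3Z}8\EE_{\bs\mu}[\xi^3]$. Hence
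\[
\nabla^2H(\bs p)[\bs y,\bs y]=-\frac{cZ^2}2\Var_{\bs\mu}(\xi)
\qquad\text{and}\qquad
|\nabla^3H(\bs p)[\bs y,\bs y,\bs y]|\le\frac32cK\|\bs\xi\|^3.
\]
Thus $H$ is concave and regular with $L=2\sqrt K$. As $\bs p^\top\bs\xi=0$, the Cauchy--Schwarz inequality gives
\[
\xi_a=(\bs e_a-\bs p)^\top(\bs\xi-\EE_{\bs\mu}[\xi]\bs 1)\le\sqrt{D_a\Var_{\bs\mu}(\xi)},\qquad\text{where}\quad D_a=\sum_k\frac{(\bs e_a-\bs p)_k^2}{\mu_k}.
\]
Maximizing over the variance shows that $S_{H,a}(\bs p)\le p_aD_a/(2cZ^2)$. Therefore
\[
S_H(\bs p)\le\frac1{2cZ^2}\sum_k\frac{p_k(1-p_k)}{\mu_k}=\frac1{2c}\Big(1-\frac1Z\sum_kp_k^{3/2}\Big)\le\frac1{2c}\Big(1-\frac1K\Big),
\]
where the last step uses $\sum_kp_k^{3/2}\ge K^{-1/2}$ and $Z\le\sqrt K$. Adding $c(K-1)$ bounds $\Gamma(H)$ as claimed, and the regret bound follows from Theorem~\ref{thm:upper}.
\end{proof}

With a known horizon, the coefficient $\sqrt K$ is achievable (see the appendix). Our last result shows that anytime policies cannot match it, even asymptotically in~$K$. In the language of Section~\ref{sec:lower}, the adversary stops early if the comparator arm has become too conspicuous.

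\begin{theorem}[The horizon matters for many arms]\label{thm:gap}
We have $\liminf_{K\to\infty}\gamma_K/\sqrt K>1$.
\end{theorem}

\begin{proof}
For each~$K$, Theorem~\ref{thm:main} provides a regular premium~$H$ with $\Gamma(H)\le\gamma$, where $\gamma=\gamma_K+1$. We extend~$H$ homogeneously, so that $\nabla^2H(\bs x)\bs x=\bs 0$. For $v\ge0$, choosing $\bs y=vp_a(\bs e_a-\bs p)$ in the $a$-th summand of~$S_H$ and using $\sum_ap_a^{3/2}\le1$ gives
\begin{equation}\label{eq:diag}
H(\bs x)+v\big(\sqrt{|\bs x|}\,Z(\bs x)-|\bs x|\big)+v^2\sum_ax_a^2\,\partial^2_{aa}H(\bs x)\le\gamma|\bs x|\quad\forall\bs x\in\R^K_{++}.
\end{equation}
Set $U(\bs x,t)=\sqrt t\,(H(\bs x)-\gamma|\bs x|)$. For a positive integrable random variable~$\zeta$, let $\bar U(\zeta,t)$ be the expectation of $U(\bs x,t)$ when the components of~$\bs x$ are independent copies of $\zeta/K$.

Fix $0\le t_0<t_1$, $\kappa\in(0,1)$ and a bounded~$\zeta$, none of which depends on~$K$. Define $A(t)=-4\log(1-\kappa^2(t-t_0)/(t_1-t_0))$ and $\sigma(t)=\sqrt{A'(t)}$. Let $X_1,\dots,X_K$ be independent geometric Brownian motions with $\diff X_a=\sigma X_a\,\diff B_a$, started at time~$t_0$ from copies of $\zeta/K$. By It\^o's formula and~\eqref{eq:diag} with $v=\sigma\sqrt t$, the process
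\[
U(\bs X(t),t)+\int_{t_0}^t\frac{\sigma}2\big(\sqrt{|\bs X|}\,Z(\bs X)-|\bs X|\big)\,\diff s
\]
is a local supermartingale (by continuity if $t_0=0$). It is dominated by a multiple of the integrable variable $\sup_t|\bs X(t)|$ and is therefore a supermartingale. As $K\to\infty$, the law of large numbers gives $\sqrt{|\bs X|}\,Z(\bs X)/\sqrt K\to\sqrt{\EE\zeta}\;\EE[\sqrt\zeta]\,e^{-A/8}$, while $\EE|\bs X|=\EE\zeta$. Also, $\frac\sigma2e^{-A/8}=\kappa/\sqrt{t_1-t_0}$. Fatou's lemma thus yields
\begin{equation}\label{eq:stage}
\bar U(\zeta,t_0)\ge\bar U(\zeta\Lambda,t_1)+\sqrt K\Big(\kappa\sqrt{(t_1-t_0)\EE\zeta}\;\EE[\sqrt\zeta]-o(1)\Big).
\end{equation}
Here $\Lambda$ is lognormal and independent of~$\zeta$, with $\EE\Lambda=1$, $\EE\sqrt\Lambda=\sqrt{1-\kappa^2}$ and $\EE\Lambda^2=(1-\kappa^2)^{-4}$.

We first apply~\eqref{eq:stage} with $\zeta=1$, $t_0=0$, $t_1=1$ and $\kappa=3/5$. This gives
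\[
0\ge\bar U(\Lambda,1)+\big(\tfrac35-o(1)\big)\sqrt K,\qquad\text{where}\quad\EE\sqrt\Lambda=\tfrac45\quad\text{and}\quad\EE\Lambda^2<6.
\]
Next, set $\zeta=\min\{\Lambda,100\}$ and $d=1-\EE\zeta$. Then $0<d\le\EE\Lambda^2/400<0.015$. As $\sqrt\Lambda-\sqrt\zeta\le(\Lambda-\zeta)/20$, we also have $\EE\sqrt\zeta\ge4/5-d/20$. The function~$H$ is nonnegative and superadditive, and hence nondecreasing. Therefore
\[
\bar U(\Lambda,1)\ge\bar U(\zeta,1)-\gamma d.
\]
Finally, we apply~\eqref{eq:stage} to this~$\zeta$ with $t_0=1$, $t_1=25/9$ and any $\kappa<1$. As $H\ge0$, we obtain
\[
\bar U(\zeta,1)\ge-\tfrac53\gamma(1-d)+\sqrt K\Big(\tfrac43\kappa\sqrt{1-d}\,\big(\tfrac45-\tfrac d{20}\big)-o(1)\Big).
\]
We combine the three inequalities, divide by $\sqrt K$, and let first $K\to\infty$ and then $\kappa\to1$. Using $\sqrt{1-d}\ge1-0.51d$, we find
\[
\Big(\frac53-\frac23d\Big)\liminf_{K\to\infty}\frac{\gamma_K}{\sqrt K}\ge\frac35+\frac43\sqrt{1-d}\Big(\frac45-\frac d{20}\Big)\ge\frac53-0.62d.
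\]
The claim follows because $d>0$ and $0.62<2/3$.
\end{proof}

\section{Concluding Remarks and Limitations}

The design of an optimal anytime bandit policy reduces to the choice of one ambiguity set. For two arms, a marginal ambiguity set is optimal, and the optimal constant is given by~\eqref{eq:gamma2}. For any number of arms, a union of marginal ambiguity sets improves the best known constant by a factor of at least~$\sqrt2$. The cost of an unknown horizon persists as the number of arms grows.

Our results have four limitations. First, for $K\ge3$ we characterize $\gamma_K$ by an infinite-dimensional convex program but do not evaluate it. We only show that the limit points of $\gamma_K/\sqrt K$ lie in $(1,\sqrt2]$, and the margin above~$1$ in our proof is very small. Second, the lower bounds use an environment that knows the policy and reacts to past arms. The optimal constant against oblivious environments may be smaller. Third, the remainder in Theorem~\ref{thm:union} is larger than that of \citet{zimmert2021}, and so the improvement requires $T$ to exceed a polynomial in~$K$. Fourth, the premiums constructed in Section~\ref{sec:lower} are not explicit, and we make no claim that they can be computed efficiently.

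\section*{Appendix: A Benchmark for Known Horizons}

The following elementary consequence of~\eqref{eq:regret} is included only to make the comparison with known horizons self-contained.

\medskip
\noindent\textbf{Lemma A.} \textit{If $T$ is known, then SOPA can achieve $\mathcal R(T)\le\sqrt{KT}+o(\sqrt T)$ for every fixed~$K$, and $\mathcal R(T)\le\frac12\sqrt T+o(\sqrt T)$ for $K=2$.}

\begin{proof}
Let $H$ be a regular premium with $S_H\le H$, and choose $\eta_t=\sqrt{T-t+1}$ and $w_t=4+3\sqrt L\,T^{1/4}$. For $t\ge2$ we have $\eta_t-\eta_{t-1}\le-1/(2\eta_{t-1})$, and so the $t$-th summand in~\eqref{eq:regret} is at most $(1/(2\eta_t)-1/(2\eta_{t-1}))\sup H$. The whole sum is thus at most $(\sqrt T+1/2)\sup H$. By~\eqref{eq:SZ}, we may take $H=Z$, whose supremum is~$\sqrt K$. For $K=2$ we may also take $H=\sqrt{p_1p_2}=\frac12\sqrt{1-x^2}$. It is regular by Theorem~\ref{thm:union}, satisfies $S_H=H$ by~\eqref{eq:S2} and has supremum~$1/2$.
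\end{proof}

\end{document}
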